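# The Nearest Latent Polytree LiNGAM: Fitting Cumulant Discrepancy Matrices by Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulant discrepancy matrix of a linear non-Gaussian latent polytree determines the polytree, but an estimated matrix need not belong to any model. We ask how hard it is to find the nearest matrix that does, in the maximum norm on the logarithmic scale. For correlations, the corresponding problem is NP-hard to approximate within any factor below 9/8, already for trees. Discrepancy matrices behave differently. We characterise them by chordality and one family of inequalities. When it is known which pairs are correlated, this yields a fully polynomial approximation scheme over all latent polytrees. Exact fitting is polynomial-time equivalent to entropy games and, for a single root, to mean payoff games. When the correlated pairs are uncertain, it is NP-complete.

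## 1 Introduction

An identifiability theorem explains how to read a causal structure off an exact distribution. In applications the distribution is estimated and the model holds only approximately. One then needs the model that comes closest to the data, and needs to know whether any model comes close.

In the linear non-Gaussian acyclic model (LiNGAM) of Shimizu et al. [2006], higher-order cumulants reveal causal directions. Lee [2026] combines second- and third-order cumulants into an asymmetric *discrepancy matrix* satisfying the axioms of Etesami et al. [2016], which identifies a minimal latent polytree. The accompanying algorithm relies on exact ties between entries. In the experiments of Lee [2026, Section 6.6.5], it returns wrong graphs even when every entry is accurate to 0.01.

This suggests a question: *given a noisy discrepancy matrix, can one compute the latent polytree model that fits it best?*

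There is good reason to expect that one cannot. The symmetric part of the log-discrepancy is the distance $-\log|\rho_{ij}|$ given by the correlations, and fitting a tree to such distances is NP-hard. We show that retaining the asymmetry removes this obstacle.

**Related work.** Tramontano et al. [2022] learn fully observed non-Gaussian polytrees, and Dai et al. [2026] characterise equivalence under arbitrary latent structure. Both assume a correctly specified model. Améndola et al. [2023] study the equations among third-order moments, and Shiers et al. [2016] describe the correlations of Gaussian latent trees. Harviainen et al. [2026] give algorithms for score-based polytree learning without latent variables.

The closest work on fitting comes from numerical taxonomy. Optimal ultrametrics in the maximum norm can be computed exactly [Farach et al., 1995, Chepoi and Fichet, 2000], and our closure operator extends the subdominant ultrametric used there. For tree metrics, Agarwala et al. [1999] give a 3-approximation and show that every factor below 9/8 is NP-hard.

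Huber et al. [2024] identify the shared-ancestry graphs of polytrees as the connected Ptolemaic graphs, whose clique structure was described by Uehara and Uno [2009]. Huber et al. [2025] characterise an analogue of ultrametrics on polytrees. Our characterisation is related to theirs, but must also account for the addition of variances at colliders. Finally, Akian et al. [2023] proved that a different fitting problem, tropical linear regression, is equivalent to mean payoff games. To our knowledge, optimal fitting of discrepancy matrices has not been studied.

**Contributions.**

- **(C1)** A characterisation of the matrices that occur as cumulant discrepancies (Theorem 3.1).
- **(C2)** A $(1+\eta)$-approximation to the best latent polytree with given correlated pairs, in time polynomial in the input size and $1/\eta$ (Theorem 4.4).
- **(C3)** Equivalence of exact fitting with entropy games, and with mean payoff games for one root (Theorem 5.2). In particular, exact fitting lies in NP ∩ coNP.
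- **(C4)** NP-completeness and hardness of approximation when the correlated pairs are uncertain (Theorem 5.4).

**Organisation.** Section 2 defines the model and the fitting problem. Section 3 proves the characterisation, Section 4 gives the algorithm, and Section 5 classifies the exact problem. Section 6 concludes.

## 2 Latent–LiNGAM Polytree Model

### 2.1 Structural Equations and Discrepancies

A *polytree* $G=(V,E)$ is a directed graph whose skeleton is a tree. A set $O\subseteq V$ of $p\ge2$ vertices is observed. The polytree is *minimal* if each latent vertex has at least two children. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{an}(v)$ for its ancestors, including $v$.

If $i$ and $j$ have a common ancestor, the skeleton path between them has a unique source $i\wedge j$. In that case $\mathrm{an}(i)\cap\mathrm{an}(j)=\mathrm{an}(i\wedge j)$.

The model is
$$X_v=\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V,$$
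with nonzero coefficients and independent centred noise having finite third moments. We assume $\mathbb E[X_v^3]\ne0$ for every $v$. Let $\Sigma$ be the covariance matrix and $\mathcal C^{(3)}$ the third cumulant tensor.

The *trek graph* $H$ on $O$ joins two distinct vertices if they have a common ancestor, or equivalently if they are correlated. Two vertices are *linked* if they are equal or adjacent in $H$. For linked $i,j$, let $N_{ij}$ be the set of vertices linked to both.

**Definition 2.1** (Cumulant discrepancy; Lee, 2026). *For adjacent $i,j$, set*
$$\gamma(i,j)=\frac{\mathcal C^{(3)}_{ijj}\,\Sigma_{ii}}{\mathcal C^{(3)}_{iij}\,\Sigma_{ij}}.$$

**Remark 2.2.** Lee assigns $-1$ to uncorrelated pairs, which we record in $H$ instead. Lee also assigns $0$ when $i$ is an ancestor of $j$. The ratio equals $1$ in that case, and we keep this value so that $\gamma$ is continuous.

We allow $\varepsilon_v=0$ at vertices other than roots, so that best fits exist. Adding small noise at these vertices changes $\gamma$ arbitrarily little.

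**Definition 2.3** (Polytree kernel). *A variance profile on $G$ is a function $s:V\to\mathbb R_{>0}$ with $s(v)\ge\sum_{u\in\mathrm{pa}(v)}s(u)$ for all $v$. Its kernel is the matrix on $O$ with $K_{ij}=s(i\wedge j)$ for linked pairs and $K_{ij}=0$ otherwise. The set of kernels of all polytrees with trek graph $H$ is denoted by $\mathcal K(H)$.*

Put $\omega_v=s(v)-\sum_{u\in\mathrm{pa}(v)}s(u)\ge0$. Distinct parents of a vertex have disjoint sets of ancestors, so
$$K_{ij}=\sum_{u\in\mathrm{an}(i)\cap\mathrm{an}(j)}\omega_u.\tag{2.1}$$

The next lemma restates a computation from the proof of Lee [2026, Prop. 4.6].

**Lemma 2.4.** *The discrepancies of models with trek graph $H$ are exactly the arrays $\gamma(i,j)=K_{ii}/K_{ij}$ with $K\in\mathcal K(H)$.*

*Proof.* Rescaling variables leaves $\gamma$ unchanged. Since the skeleton is a tree, we can rescale so that all coefficients equal $1$. Then $X_i=\sum_{u\in\mathrm{an}(i)}\varepsilon_u$, and both $\mathcal C^{(3)}_{iij}$ and $\mathcal C^{(3)}_{ijj}$ equal $\mathbb E[X_{i\wedge j}^3]$. The observed covariance matrix is the kernel of $s(v)=\operatorname{Var}X_v$.

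Conversely, every profile is realised by unit coefficients and centred Gamma noise of variance $\omega_v$. □

### 2.2 The Fitting Problem

The input is a connected graph $H$ and a positive number $\hat\gamma(i,j)$ for each ordered adjacent pair. Define
$$\operatorname{err}(K)=\max_{i,j\text{ adjacent}}\left|\log\frac{K_{ii}}{K_{ij}}-\log\hat\gamma(i,j)\right|,\qquad \epsilon^*=\inf_{K\in\mathcal K(H)}\operatorname{err}(K).$$
Neither the polytree nor the number of latent vertices is given.

**Definition 2.5** (Box problem). *Given $H$ and bounds $0<L_{ij}\le U_{ij}<\infty$, decide whether some $K\in\mathcal K(H)$ satisfies*
$$L_{ij}\le K_{ii}/K_{ij}\le U_{ij}\quad\text{for all ordered adjacent pairs}.\tag{2.2}$$

The condition $\operatorname{err}(K)\le\log\theta$ is the *uniform* case $L=\hat\gamma/\theta$, $U=\theta\hat\gamma$.

**Remark 2.6.** The identity $\gamma(i,j)\gamma(j,i)=\rho_{ij}^{-2}$ holds for population and sample cumulants alike. For complete $H$, the sums $\log\gamma(i,j)+\log\gamma(j,i)$ of models range over all tree metrics. Fitting only these sums is therefore the NP-hard problem of Agarwala et al. [1999].

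## 3 Characterisation of Discrepancy Matrices

A graph is *chordal* if it has no induced cycle of length at least four. An *independent set* is a set of pairwise nonadjacent vertices.

**Theorem 3.1** (Characterisation). *Let $H$ be connected, and let $K$ be symmetric, positive on linked pairs and zero elsewhere. Then $K\in\mathcal K(H)$ if and only if $H$ is chordal and*
$$K_{ij}\ \ge\ \sum_{k\in I}\min(K_{ik},K_{kj})\tag{3.1}$$
*for all linked $i,j$ and all independent sets $I$. In that case a minimal latent polytree and a profile with kernel $K$ can be constructed in polynomial time.*

*Proof of necessity.* The graph $H$ is the intersection graph of the subtrees $\mathrm{an}(i)$ of the skeleton, so it is chordal [Gavril, 1974].

Only vertices $k\in N_{ij}$ contribute to (3.1). For such $k$, the subtrees $\mathrm{an}(i),\mathrm{an}(j),\mathrm{an}(k)$ meet pairwise and hence share a vertex $r$. Both $i\wedge k$ and $j\wedge k$ lie on the directed path from $r$ to $k$, so their sets of ancestors are nested. By (2.1), $\min(K_{ik},K_{kj})$ is the total weight of $\mathrm{an}(i)\cap\mathrm{an}(j)\cap\mathrm{an}(k)$. As $k$ ranges over $I$, these are disjoint subsets of $\mathrm{an}(i)\cap\mathrm{an}(j)$, which proves (3.1).

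*Proof of sufficiency.* For linked $i,j$, define the *cluster*
$$C_{ij}=\{k:\min(K_{ik},K_{kj})\ge K_{ij}\}.$$
It contains $i$ and $j$, since (3.1) gives $K_{ii},K_{jj}\ge K_{ij}$.

**(1) Clusters within a clique.** Every maximal clique $Q$ containing $i,j$ contains $C_{ij}$. Otherwise some $k\in C_{ij}\setminus Q$ is nonadjacent to some $l\in Q$, and (3.1) with $I=\{k,l\}$ gives $K_{ij}>K_{ij}$.

By (3.1) with singletons, the relation $K_{kl}\ge t$ is symmetric and transitive on $Q$ for each $t$. The cluster $C_{ij}$ is the class of $i$ at level $t=K_{ij}$. Three facts follow.

- Two clusters inside the same maximal clique are nested or disjoint.
- Setting $s(C)=\min_{k,l\in C}K_{kl}$, we have $s(C_{ij})=K_{ij}$.
- Every cluster containing $i$ and $j$ contains $C_{ij}$.

Form a digraph on the clusters, with $P\to C$ if $C\subsetneq P$ and no cluster lies strictly between them.

**(2) Parents are separated.** We claim that if $P\ne P'$ are parents of $C$, then $P\setminus C$ and $P'\setminus C$ lie in different components of $H-C$.

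Fix $i\in C$. Let $k\notin C$ be such that $C\cup\{k\}$ is a clique, and let $Q$ be any maximal clique containing it. By (1), $C\subsetneq C_{ik}\subseteq Q$, and the clusters between $C$ and $Q$ form a chain. Thus $Q$ contains exactly one parent of $C$, and that parent lies in $C_{ik}$. It therefore does not depend on $Q$, and we call it $\pi(k)$. If $k\in P\setminus C$ for a parent $P$, then
$$\pi(k)=P=C_{ik}.\tag{3.2}$$

Suppose $k_0,\dots,k_m$ is a shortest path in $H-C$ from $P\setminus C$ to $P'\setminus C$. Each vertex of $C$ is adjacent to both ends of this induced path. By chordality it is adjacent to the whole path. Each set $C\cup\{k_t,k_{t+1}\}$ is then a clique, so $\pi(k_t)=\pi(k_{t+1})$. Now (3.2) gives $P=P'$, which proves the claim.

**(3) The skeleton has no cycle.** Suppose it has one, and choose an inclusion-minimal cluster $C$ on it. Its two neighbours on the cycle are distinct parents $P,P'$. For the other clusters $D$ on the cycle, the sets $D\setminus C$ are nonempty cliques, and consecutive ones are nested. They connect $P\setminus C$ to $P'\setminus C$ in $H-C$, contradicting (2).

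**(4) The function $s$ is a profile.** Let $C=C_{ij}$, and choose $k_P\in P\setminus C$ for each parent $P$. By (2), these vertices are distinct and form an independent set. By (3.2), applied to $i$ and to $j$, we have $K_{ik_P}=K_{jk_P}=s(P)$. Hence (3.1) gives $s(C)\ge\sum_Ps(P)$.

**(5) Observed vertices.** Attach each $i\in O$ as a child of $C_{ii}$, with $s(i)=K_{ii}$. The proper ancestors of $i$ are the clusters containing it. Thus $i\wedge j=C_{ij}$ for adjacent $i,j$. Unlinked vertices have no common ancestor, because clusters are cliques. The graph is connected since $H$ is, so it is a polytree with kernel $K$.

Every cluster with at least two elements has at least two children. Contracting the edges $\{i\}\to i$ therefore makes the polytree minimal. There are at most $p^2$ clusters, so the construction takes polynomial time. □

A *gem* is an induced four-vertex path together with a fifth vertex adjacent to all four. A chordal graph without a gem is *Ptolemaic*.

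**Corollary 3.2.** *Let $K\in\mathcal K(H)$.*

1. *The entrywise minimum of $K$ and any $K'\in\mathcal K(H)$ lies in $\mathcal K(H)$. So does any matrix obtained from $K$ by raising diagonal entries.*
2. *If $k,l\in N_{ij}$ are not linked, then $K_{ik}=K_{jk}<K_{ij}$.*
3. *The graph $H$ is Ptolemaic.*

*Proof.* (1) The right side of (3.1) is monotone in $K$, which gives closure under minima. A diagonal entry occurs on that side only if $I$ contains $i$ or $j$. All other terms then vanish, and the inequality is trivial.

(2) Taking $I=\{k,l\}$ gives $K_{ij}>\min(K_{ik},K_{jk})$. If, say, $K_{ik}<K_{jk}$, then $K_{ik}<\min(K_{ij},K_{jk})$, contrary to (3.1).

(3) For a gem with path $a,b,c,d$ and fifth vertex $i$, part (2) gives both $K_{ic}<K_{ib}$ and $K_{ib}<K_{ic}$. □

Part (3) is known from Huber et al. [2024]. Part (1) is what makes fitting tractable. It holds even when $K$ and $K'$ come from different polytrees, and the constraints (2.2) are also preserved under minima. An upper bound on a correlation reads $K_{ii}K_{jj}\ge cK_{ij}^2$, and this is not preserved.

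Since $H$ is connected, (2.2) and the normalisation $K_{11}=1$ confine the linked entries to a compact set of positive arrays. As (3.1) is a closed condition, $\epsilon^*$ is attained whenever $\mathcal K(H)\neq\emptyset$.

### 3.1 Example: A Four-Node Polytree and a Collider

Lee [2026, Section 4.1] considers the edges $1\to2$, $1\to3$ and $3\to4$, with coefficients $2,3,4$ and unit noise variances. The profile is $s=(1,\frac54,\frac{10}9,\frac{161}{144})$. For instance, $\gamma(4,3)=s(4)/s(3)=\frac{161}{160}$, as computed there.

If $k$ and $l$ are uncorrelated neighbours of $i$, then (3.1) gives $1/\gamma(i,k)+1/\gamma(i,l)\le1$. The discrepancy axioms cannot express this constraint, since they concern only signs and orderings within rows.

## 4 Approximate Fitting of Latent Polytrees

By Corollary 3.2 we may assume that $H$ is Ptolemaic, which can be checked in polynomial time. In this section an *array* is symmetric, positive and indexed by the linked pairs.

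### 4.1 Theoretical Foundation

We first put the exponentially many inequalities (3.1) into a form suitable for iteration. Call $|N_{ij}|$ the *rank* of the entry $K_{ij}$.

**Lemma 4.1.** *One can construct in polynomial time a map $F$ on arrays with the following properties.*

1. *$K\in\mathcal K(H)$ if and only if $K\ge F(K)$.*
2. *Each $F_{ij}$ is a formula of size $O(p)$ in $\min$, $\max$ and $+$.*
3. *$F_{ij}$ involves only entries of rank at most $|N_{ij}|$. It is a maximum of terms, each of which is a single entry, a minimum of two entries, or a function of entries of smaller rank.*

*Proof.* If $i,j,k$ are pairwise linked, then $N_{ij}$ and $N_{ik}$ are nested. Otherwise take $l\in N_{ij}\setminus N_{ik}$ and $m\in N_{ik}\setminus N_{ij}$. The vertices $l,j,k,m$ would induce a four-cycle, or a path forming a gem with $i$.

For $k\in N_{ij}$, the sets $N_{ik}$ and $N_{jk}$ are likewise nested, and the smaller lies in $N_{ij}$. We may therefore define
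$$m_{ij}^k(K)=\begin{cases}K_{jk}&\text{if }N_{ik}\not\subseteq N_{ij},\\ K_{ik}&\text{if }N_{jk}\not\subseteq N_{ij},\\ \min(K_{ik},K_{jk})&\text{otherwise,}\end{cases}\qquad F_{ij}(K)=\max_{I}\sum_{k\in I}m_{ij}^k(K),$$
where $I$ ranges over the independent subsets of $N_{ij}$.

(1) Clearly $K\ge F(K)$ implies (3.1). Conversely, let $K\in\mathcal K(H)$ and suppose $N_{ik}\not\subseteq N_{ij}$. Then $N_{ij}\subset N_{ik}$, so the only admissible $I$ containing $k$ is $\{k\}$. Some vertex of $N_{ik}$ is not linked to $j$, so Corollary 3.2(2) for the pair $i,k$ gives $K_{ij}=K_{jk}$. The modified inequality thus holds. The second case is symmetric.

(2) The subgraph on $N_{ij}$ has no induced four-vertex path, since $H$ has no gem. Such a graph is built from single vertices by disjoint unions and complete joins [Corneil et al., 1981]. The maximum weight of an independent set is a sum at each union and a maximum at each join.

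(3) The first assertion holds by construction. If $|I|\ge2$ and $k\in I$, then $N_{ij}$ contains a vertex not linked to $k$. By nestedness, $N_{ik}$ and $N_{jk}$ are proper subsets of $N_{ij}$. □

**Proposition 4.2** (Polytree closure). *For every array $A$ there is a least $K\in\mathcal K(H)$ with $K\ge A$. This matrix, denoted $\operatorname{cl}(A)$, can be computed from $F$ with $O(p^5)$ additions and comparisons.*

*Proof.* Iterate $A\leftarrow\max(A,F(A))$. By monotonicity, the iterates stay below every kernel that dominates the initial array. It suffices to show that they stabilise within $p^2$ rounds.

Consider the $n$ entries of one rank, and suppose all entries of smaller rank have stabilised. Fix $t>0$. The set of these $n$ entries that are at least $t$ can only grow. By Lemma 4.1(3), this set determines the corresponding set in the next round. It is therefore constant after $n$ rounds. This holds for every $t$, so the entries themselves are then constant.

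Summing over ranks gives at most $p^2$ rounds, each costing $O(p^3)$ operations. □

### 4.2 Fitting Algorithm

The algorithm alternates between the closure and the constraints (2.2). It follows the value iteration used for max-atom systems [Bezem et al., 2008]. Its speed comes from the identity $K_{ii}/K_{jj}=\gamma(i,j)/\gamma(j,i)$, which gives a starting point whose error is proportional to the width of the box.

**Algorithm 1** Fit$(L,U,\epsilon,\tau)$

**Require:** $\epsilon,\tau>0$, and bounds with $U_{ij}/L_{ij}\le e^{2\epsilon}$

**Ensure:** A kernel, or "infeasible"

1. Choose a spanning tree of $H$, and $h\in\mathbb R_{>0}^O$ with $h_i/h_j=L_{ij}/L_{ji}$ on its edges.
2. Repeat $\lceil 2p^2\epsilon/\tau\rceil$ times:
   - Set $A_{ii}=h_i$, and $A_{ij}=\max(h_i/U_{ij},\,h_j/U_{ji})$ for adjacent $i,j$.
   - Set $K=\operatorname{cl}(A)$.
   - Set $h_i'=\max(K_{ii},\max_jL_{ij}K_{ij})$, with $j$ ranging over the neighbours of $i$.
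   - If $h'\le e^\tau h$, return $K$ with its diagonal replaced by $h'$. Otherwise set $h\leftarrow h'$.
3. Return "infeasible".

**Proposition 4.3.** *Any matrix returned by Algorithm 1 lies in $\mathcal K(H)$ and satisfies $L_{ij}\le K_{ii}/K_{ij}\le e^\tau U_{ij}$. If the box problem has a solution, a matrix is returned.*

*Proof.* Membership follows from Corollary 3.2(1). The bounds follow from
$$L_{ij}K_{ij}\le h_i'\le e^\tau h_i\le e^\tau U_{ij}K_{ij}.$$

Let $K^*$ solve the box problem, and let $h^*$ be its diagonal. For the initial $h$, the quantity $\log(h_i^*/h_i)$ changes by at most $2\epsilon$ along each edge of the spanning tree. We can thus scale $K^*$ so that $h\le h^*\le e^{2(p-1)\epsilon}h$.

Whenever $h\le h^*$, we have $A\le K^*$, hence $K\le K^*$ and $h\le h'\le h^*$. So $\sum_i\log h_i$ increases by at most $2p(p-1)\epsilon$ in total. Each round that does not return increases it by more than $\tau$. Some round must therefore return. □

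In particular, suppose $H$ is correct and the box is a confidence region for $\gamma$. Then the answer "infeasible" is a valid rejection of all latent polytree models at once.

**Theorem 4.4** (Approximation scheme). *For every $\eta\in(0,1)$, one can compute a minimal latent polytree and a profile whose kernel lies in $\mathcal K(H)$ and has error at most $(1+\eta)\epsilon^*$. The number of real operations is polynomial in $p$ and $1/\eta$. For rational input, the running time is polynomial in the input size and $1/\eta$.*

*Proof.* We first locate $\epsilon^*$ within a factor $2p+1$. Form the initial $h$ and $A$ of Algorithm 1 with $L=U=\hat\gamma$, and let $K^*$ be optimal. As in the preceding proof, we can scale $K^*$ so that $|\log(K^*_{ii}/h_i)|\le(p-1)\epsilon^*$ for all $i$. Then
$$e^{-p\epsilon^*}K^*\le A\le\operatorname{cl}(A)\le e^{p\epsilon^*}K^*.$$
Hence $\epsilon_0=\operatorname{err}(\operatorname{cl}(A))$ satisfies $\epsilon^*\le\epsilon_0\le(2p+1)\epsilon^*$. If $\epsilon_0=0$, then $\operatorname{cl}(A)$ is optimal.

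Otherwise, consider the values $\epsilon=\epsilon_0(1+\eta)^{-t}$, $t=0,1,\dots$, that are at least $\epsilon_0/(2p+1)$. For each, run Algorithm 1 with $L=e^{-\epsilon}\hat\gamma$, $U=e^\epsilon\hat\gamma$ and $\tau=\eta\epsilon$. There are $O(\eta^{-1}\log p)$ runs of $O(p^2/\eta)$ rounds each. One of the values lies in $[\epsilon^*,(1+\eta)\epsilon^*]$, and that run returns a kernel with error at most $(1+\eta)^2\epsilon^*$. Apply Theorem 3.1 to the best kernel returned.

For rational input, increase $\epsilon$ and $\tau$ by factors of at most $1+\eta$ so that $e^\epsilon$ and $e^\tau$ are rational. Polynomially many bits suffice, because $e^{\epsilon_0}>1$ is a rational of polynomial size. The rounds use only comparisons, additions and multiplications by a fixed list of rationals, so bit lengths remain polynomial. Running the procedure with $\eta/7$ in place of $\eta$ gives the stated factor. □

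## 5 Complexity of Exact Fitting

### 5.1 Mean Payoff Games and Entropy Games

An *atom* is a constraint on positive real variables of one of the forms
$$x\ge cy\quad(c>0),\qquad x\ge\min(y,z),\qquad x\ge y+z.$$
We call these scaling, minimum and sum atoms. We use the following known facts.

**Mean payoff games.** Two players move a token on a weighted digraph, one maximising and the other minimising the long-run average weight. Deciding the winner lies in NP ∩ coNP [Zwick and Paterson, 1996]. It is polynomial-time equivalent to the max-atom problem [Möhring et al., 2004; see also Bezem et al., 2008]. After taking negative logarithms, the max-atom problem is the solvability of scaling and minimum atoms, with the numbers $\log_2c$ given as rationals in binary.

**Entropy games.** These games were introduced by Asarin et al. [2016]. In the weighted form of Akian et al. [2019], a game is given by a map $\Phi$ on $\mathbb R_{\ge0}^n$. Each coordinate of $\Phi$ is a minimum of maxima of nonzero linear forms with nonnegative rational coefficients. The players resolve the minima and maxima, and the payoff is the growth rate of the resulting matrix products.

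Akian et al. [2019] show that the value, with free initial state, is
$$\varrho(\Phi)=\inf\{\lambda:\Phi(x)\le\lambda x\text{ for some }x>0\}=\max\{\lambda:\Phi(x)\ge\lambda x\text{ for some }x\ge0,\ x\ne0\}.$$
The *threshold problem* asks whether $\varrho(\Phi)<1$. It lies in NP ∩ coNP, with certificates supplied by these two formulas.

**Lemma 5.1.** *Given $\Phi$, one can compute in polynomial time a rational $\delta\in(0,\frac12)$ such that $\varrho(\Phi)=1$ or $|\varrho(\Phi)-1|>\delta$.*

*Proof.* Once an option is fixed in each minimum, the conditions $\Phi(x)\le\lambda x$ and $x\ge1$ form a linear system. Its solvability depends only on the signs of the minors of its augmented matrix. After clearing denominators, these minors are polynomials in $\lambda-1$ with integer coefficients of polynomial bit length.

Solvability changes at $\lambda=\varrho(\Phi)$ for some choice of options. So $\varrho(\Phi)-1$ is a root of a nonzero polynomial of this kind, and Cauchy's lower bound on nonzero roots gives $\delta$. □

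### 5.2 Equivalence with Games

**Theorem 5.2** (Exact fitting).

1. *The box problem with rational bounds is polynomial-time equivalent to the threshold problem for entropy games.*
2. *For complete $H$, with the base-two logarithms of the bounds given as rationals, it is polynomial-time equivalent to mean payoff games.*

*Both statements also hold for uniform boxes, that is, for deciding whether $\epsilon^*\le\log\theta$.*

Complete trek graphs correspond to minimal polytrees with one root.

*Proof.* **(1) From fitting to games.** Reject if $H$ is not Ptolemaic. Otherwise, by Lemma 4.1, we seek a positive solution of
$$K\ge F(K),\qquad K_{ij}\ge K_{ii}/U_{ij},\qquad K_{ii}\ge L_{ij}K_{ij}.\tag{5.1}$$
For complete $H$, nonempty independent sets are singletons. Then (5.1) consists of scaling and minimum atoms, which gives one direction of statement 2.

In general, introduce a variable for each gate of the formulas $F_{ij}$. The coordinate of $\Phi$ at a gate applies that gate to its input variables. The coordinate at an entry of $K$ is the maximum of its lower bounds in (5.1), with $F_{ij}$ replaced by its output variable. This defines an entropy game, and a solution of (5.1) gives $\varrho(\Phi)\le1$.

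Conversely, suppose $\varrho(\Phi)\le1$. Take positive solutions of $\Phi(x)\le\lambda x$ with $K_{11}=1$, and let $\lambda\downarrow1$. Since $H$ is connected, their $K$-coordinates remain in a compact set of positive arrays. Eliminating the gate variables shows that they satisfy (5.1) up to a factor $\lambda^{O(p)}$. Any limit point solves (5.1).

The box problem is therefore solvable if and only if $\varrho(\Phi)\le1$. By Lemma 5.1, this is equivalent to $\varrho(\Phi/(1+\delta))<1$.

**(2) From games to atoms.** By Lemma 5.1, $\varrho(\Phi)<1$ if and only if $\Phi(x)\le(1-\delta)x$ has a positive solution. Introducing a variable for each subexpression turns this into a system of atoms. A mean payoff game gives such a system without sum atoms.

Replace each occurrence of a variable in a minimum or sum atom by a fresh copy, tied to the original by two scaling atoms with $c=1$. The minimum and sum atoms now use disjoint triples of distinct variables. By further copying, we may assume that the two variables of each scaling atom are distinct.

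Choose a power of two $W\ge2$ such that all constants $c$ lie in $[1/W,W]$ and the system, if solvable, has a solution in $[1,W]$. For rational constants, a $W$ of polynomial bit length suffices: fix the options in the minima, require all variables to be at least $1$, and take a vertex of the resulting polyhedron. For mean payoff games, fixing the options gives difference constraints in the logarithms, so $\log_2W\ge\sum|\log_2c|$ suffices. Set
$$N=2W,\qquad R=4W^2,\qquad M=R^7.$$

**(3) From atoms to fitting.** Take one observed vertex for each variable, one *connector* $d$ for each scaling atom, and two vertices $q,r$ for each sum atom. In $H$, each $r$ is adjacent only to the three variables of its atom. All other vertices are pairwise adjacent, so $H$ is complete if there are no sum atoms. Prescribe the following bounds.

| Atom | Upper bounds | Lower bound |
|---|---|---|
| $x\ge cy$ | $\gamma(y,d)\le M$ | $\gamma(x,d)\ge cM$ |
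| $x\ge\min(y,z)$ | $\gamma(y,x)\le N,\ \gamma(z,y)\le N$ | $\gamma(x,z)\ge N$ |
| $x\ge y+z$ | $\gamma(y,q)\le N,\ \gamma(z,r)\le N$ | $\gamma(x,y)\ge N$ |

Each ordered pair receives at most one bound. Let $S_{ij}=M$ if $j$ is a connector and $i$ is not, and let $S_{ij}=1$ otherwise. Every bound on $\gamma(i,j)$ lies in $[S_{ij}/R,S_{ij}R]$.

Set $\hat\gamma(i,j)=b/R$ for an upper bound $b$, and $\hat\gamma(i,j)=bR$ for a lower bound $b$. For pairs without a bound, set $\hat\gamma(i,j)=S_{ij}$. This instance has polynomial size in the relevant encoding, and it has two properties.

- **(A)** If $\operatorname{err}(K)\le\log R$, then all prescribed bounds hold and $\gamma(i,j)/S_{ij}\in[R^{-3},R^3]$ for all adjacent pairs.
- **(B)** If all prescribed bounds hold and $\gamma(i,j)/S_{ij}\in[R^{-1},R]$ for all adjacent pairs, then $\operatorname{err}(K)\le\log R$.

It remains to show that $\epsilon^*\le\log R$ if and only if the atoms are solvable.

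**(4) A fit solves the atoms.** Let $\operatorname{err}(K)\le\log R$, and give each variable $x$ the value $K_{xx}$.

For a scaling atom, (A) gives $\gamma(x,y)\le R^3<R^4\le\gamma(x,d)$, so $K_{xy}>K_{xd}$. Since $K_{xd}\ge\min(K_{xy},K_{yd})$, it follows that $K_{xd}\ge K_{yd}$. Hence
$$K_{xx}\ge cMK_{xd}\ge cMK_{yd}\ge cK_{yy}.$$

For a minimum atom,
$$K_{xx}\ge NK_{xz}\ge N\min(K_{xy},K_{yz})\ge\min(K_{yy},K_{zz}).$$

For a sum atom, Corollary 3.2(2) shows that $K_{aq}$ and $K_{ar}$ do not depend on $a\in\{x,y,z\}$. Then (3.1) with $I=\{q,r\}$ gives
$$K_{xx}\ge NK_{xy}\ge N(K_{yq}+K_{zr})\ge K_{yy}+K_{zz}.$$

**(5) A solution gives a fit.** Take a solution in $[1,W]$, and write $x$ also for the value of the variable $x$. We construct a polytree in which each variable is a leaf with $s(x)=x$.

Give the connector of $x\ge cy$ the value $s(d)=y/M$. Arrange the connectors on a directed path in nondecreasing order of $s$. End the path at a latent *hub* with $s=1/(2N)$. Variables outside the minimum and sum atoms are children of the hub. Attach the other variables as follows.

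- For a minimum atom, add latent vertices $a,b$ with hub $\to a\to b$, where $s(a)=\min(y,z)/N$ and $s(b)=\max(y,z)/N$. If $y\ge z$, attach $x,y$ to $b$ and $z$ to $a$. Otherwise attach $y,z$ to $b$ and $x$ to $a$. In both cases $K_{xy}=y/N$, $K_{yz}=z/N$ and $K_{xz}=\min(y,z)/N$.
- For a sum atom, add a latent vertex $a$ with hub $\to q\to a\leftarrow r$ and children $x,y,z$. Set $s(q)=y/N$, $s(r)=z/N$ and $s(a)=(y+z)/N$.

This is a variance profile, because $W/M\le1/(2N)$ and $2W/N=1$. Its trek graph is $H$, and it satisfies the bounds in the table. Connectors have values in $[1/M,W/M]$, and all other vertices have values in $[1/(4W),W]$. So $\gamma(i,j)/S_{ij}\in[R^{-1},R]$ for all adjacent pairs, and (B) applies. □

**Remark 5.3.** The reduction remains valid if all $\hat\gamma(i,j)$ are multiplied by the same large constant. The constant cancels in step (4), and in step (5) one raises the diagonal using Corollary 3.2(1). The implied correlations $(\hat\gamma(i,j)\hat\gamma(j,i))^{-1/2}$ then form a diagonally dominant matrix. Thus the hard instances can be chosen compatible with a positive definite covariance matrix.

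### 5.3 Uncertain Trek Graphs

Now let each pair be declared *required*, *forbidden* or *optional*, with the required pairs forming a connected graph. Any trek graph consistent with these declarations may be used, and the error is measured on its edges.

**Theorem 5.4.** *With optional pairs, deciding whether the optimal error is at most $\log\theta$ is NP-complete. Approximating the optimal error within some absolute constant factor greater than $1$ is NP-hard.*

*Proof.* For membership in NP, guess $H$ and the options in the minima of (5.1), then solve a linear program.

For hardness, we extend the preceding construction by a *choice atom* $\max(x,y)\ge2z$, again on fresh copies of its variables. Add a vertex $r$ whose pairs with $x$ and $z$ are required, whose pair with $y$ is optional, and whose other pairs are forbidden. Prescribe
$$\gamma(z,r)\le N,\qquad\gamma(z,y)\le N,\qquad\gamma(x,z)\ge N,\qquad\gamma(y,r)\ge2N.$$
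If $y$ and $r$ are not adjacent, then Corollary 3.2(2) and (3.1) give
$$K_{xx}\ge NK_{xz}\ge N(K_{zy}+K_{zr})\ge2K_{zz}.$$
If they are adjacent, then
$$K_{yy}\ge2NK_{yr}\ge2N\min(K_{yz},K_{zr})\ge2K_{zz}.$$
Every fit with error at most $\log R$ therefore satisfies the choice atom.

Given a 3-CNF formula, take a variable $z$ and a variable $t_\ell$ for each literal $\ell$. Impose $\max(t_\ell,t_{\bar\ell})\ge2z$ for each complementary pair. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take fresh variables $u,u'$ and impose
$$u\ge\min(t_{\ell_1},t_{\ell_2}),\qquad u'\ge\min(u,t_{\ell_3}),\qquad z\ge\tfrac23u'.$$
Build the fitting instance with $W=2$, so that $R=16$.

In any solution of the atoms, the literals with $t_\ell\le\frac32z$ meet every clause and contain no complementary pair. So a fit with error at most $\log16$ implies that the formula is satisfiable.

Conversely, take a satisfying assignment. Set $z=1$, with $t_\ell=\frac32$ for true literals and $t_\ell=2$ for false ones. Set $u$ and $u'$ equal to the respective minima. Construct the polytree of step (5), and attach each choice atom as follows, with $s(r)=1/N$.

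- If $x=2$, use hub $\to a\to b\leftarrow r$, with $s(a)=1/N$ and $s(b)=2/N$. Attach $y$ to $a$, and $x,z$ to $b$.
- If $y=2$, use hub $\to b\leftarrow r$, with $s(b)=3/(2N)$. Attach $x,y,z$ to $b$.

All bounds on adjacent pairs hold, using $x=\frac32$ in the second case. By (B), the error is at most $\log16$.

Finally, suppose a fit has error at most $\log(16\xi)$, where $\xi=1.01$. The same inequalities show that each atom holds up to a factor $\xi^2$. Accounting for the copies, we obtain
$$\max(t_\ell,t_{\bar\ell})\ge2\xi^{-6}z,\qquad\min(t_{\ell_1},t_{\ell_2},t_{\ell_3})\le\tfrac32\xi^{14}z.$$
Since $\xi^{20}<\frac43$, the formula is still satisfiable. It is therefore NP-hard to distinguish optimal error at most $\log16$ from optimal error greater than $\log16.16$. □

## 6 Conclusion

Non-Gaussianity changes the complexity of fitting a latent tree, in addition to making its directions identifiable. Third cumulants split each correlation distance into two directed parts. Bounds on these parts are preserved under entrywise minima of kernels, and so is the class of all latent polytrees with a given trek graph. The table summarises the consequences.

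| Data and model class | Exact fitting | Approximation |
|---|---|---|
| Correlations, one root [Agarwala et al., 1999] | NP-hard | NP-hard below 9/8 |
| Discrepancies, one root | Equivalent to mean payoff games | Fully polynomial scheme |
| Discrepancies, given trek graph | Equivalent to entropy games | Fully polynomial scheme |
| Discrepancies, uncertain trek graph | NP-complete | NP-hard below a constant |

These results concern the maximum norm and the discrepancy matrix alone. They do not address least squares or likelihood, whose sublevel sets need not be closed under minima. We have not optimised the polynomial running time or evaluated the algorithm on data.
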